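# A Half-State Sensor Threshold for Fixed-Filter Rejection of Generic Hybrid Sinusoidal Disturbances with Application to Walking with Irregular Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Youla–Kucera controllers fix the state matrices of a stable filter in advance and tune only its gains. For hybrid linear systems with a constant step duration, such a filter can reject unknown hybrid sinusoids from a single measured output. We ask how many outputs are needed for exact asymptotic rejection when the durations range freely over an infinite set, such as an arbitrarily short interval.

For a stable plant with $n_x$ states, $q$ sinusoids, and $n_y$ measured outputs, the generic answer is $2n_y>n_x+2q$. Above this threshold, a bank of distinct first-order filters works for almost every system, provided the hybrid regulator equations are solvable. At or below it, every fixed stable filter, of any order, fails for almost every system.

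We also give a subspace test that decides, for each individual system, which control inputs a generic filter of large order can produce. With $m$ generic durations, the order needed at or below the threshold is linear in $m$. Finally, for a linear walking model with position feedback and infinitely many durations, a filter of order $N$ can be tuned to at most $\lfloor (N-1)/2\rfloor$ hybrid sinusoids in total. This bound is sharp.

## I. Introduction

A robot walking on a moving deck must cancel a persistent disturbance whose frequencies it does not know. Its error dynamics are hybrid, since every touchdown resets part of the state. Touchdowns are triggered by contact, so the time between them varies from step to step.

For systems without jumps, a standard design passes a residual through a stable filter chosen in advance and adapts the gains attached to it [2], [3]. The design rests on Luenberger's observation that an essentially arbitrary stable filter tracks a linear image of the state of the system driving it [4]. Fixing the state matrices keeps the loop stable during tuning and makes a linear regression for the gains possible.

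Chang, Stewart, Ioannou, and Gu [1] carried this design over to hybrid linear systems with a constant step duration. Under solvability and observability conditions, their compensator rejects sinusoids with unknown frequencies and phase jumps, and one measured output can suffice. They report that the stance period varies by about 4% in practice, and they leave the analysis of this variation open.

For unpredictable jump times and known system matrices, regulation has been characterized geometrically [5], [6]. Time-varying regulators for non-periodic exogenous signals appear in [7], and hybrid adaptive observers for models already linear in their parameters appear in [8]. To our knowledge, no earlier work determines when a filter fixed in advance can serve under irregular timing. We show that this depends on the number of sensors. Our results, all for stable plants and exact asymptotic rejection, are the following.

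1. With infinitely many admissible durations, a fixed filter exists for generic systems exactly when more than half of the joint plant and disturbance state is measured (Theorem 1). The positive direction assumes solvable regulator equations.
2. For each individual system, a subspace inequality decides which inputs almost every filter of large order can produce (Theorem 2).
3. With $m$ admissible durations, one sensor and order $O(m)$ suffice for generic systems. At or below the threshold, order $\Omega(m)$ is necessary for almost every choice of durations (Theorem 3).
4. For the walking model of [1] with position feedback and infinitely many durations, we find the largest number of sinusoids to which one filter can be tuned. A velocity sensor removes this limit when the ground motion has no phase jumps (Theorem 4).

The algebra behind Theorem 2 comes from the theory of quiver representations, due to Schofield [9] and Crawley-Boevey [10]. Huszar [11] relates that theory to noncommutative rank. The negative part of Theorem 1 concerns every filter rather than a generic one, and needs a separate argument.

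Sections II and III set up the problem, and Section IV reduces it to linear equations. Sections V–VII contain the general results, and Section VIII treats walking. Sections IX and X discuss the scope and conclude. The proofs are collected in the appendix.

## II. Preliminaries and Notation

Events occur at times $t_k$, with $t_0=0$. The durations $t_{k+1}-t_k$ form an arbitrary sequence in a nonempty set $\mathcal T\subset[T_{\min},T_{\max}]$, where $0<T_{\min}\le T_{\max}<\infty$. In a jump equation, the right-hand side is evaluated at $t_k^-$.

A *pair* $F=(F_c,F_d)$ of order $N$ consists of two real $N\times N$ matrices. It is *stable* if there are $c>0$ and $\rho\in(0,1)$ such that
$$\|F_de^{F_cT_m}\cdots F_de^{F_cT_1}\|\le c\rho^m\quad\text{for all } m \text{ and all } T_i\in\mathcal T.$$
A subspace is *invariant* if both matrices preserve it. Restrictions, quotients, and block-triangular combinations of stable pairs are stable. Bounded inputs give a stable pair a bounded state, and exponentially decaying inputs give it an exponentially decaying state.

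The *composition factors* of a pair are the irreducible diagonal blocks of a simultaneous real block triangularization. By the Jordan–Hölder theorem, they are unique up to order and similarity, and the factors of a quotient are among them.

We call $\mathcal T$ *$\ell$-rich* if no nonzero solution of a homogeneous constant-coefficient linear differential equation of order $\ell$ vanishes on $\mathcal T$. By analyticity, an infinite $\mathcal T$ is $\ell$-rich for every $\ell$.

"Almost every" refers to Lebesgue measure. We repeatedly use the fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere. We also use two known results.

- **Luenberger's lemma [4].** Let $A$ and $\Delta$ have the same size and disjoint spectra. Let $c$ be a row with $(A,c)$ observable and $v$ a column with $(\Delta,v)$ controllable. Then the solution of $\Sigma A=\Delta\Sigma+vc$ is invertible.
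- **Squashing lemma [12].** If $(A,C)$ is observable and $\varepsilon>0$, some $\Gamma$ satisfies $\|e^{(A+\Gamma C)t}\|\le\varepsilon$ for all $t\ge T_{\min}$.

## III. Problem formulation

The plant and the disturbance are those of [1]:
$$
\begin{aligned}
\dot x&=A_cx+B_cu_c+P_cw, & x^+&=A_dx+B_du_d+P_dw,\\
\dot w&=S_cw, & w^+&=S_dw,\qquad\qquad y=Cx+Qw.
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{2q}$, and $y\in\mathbb R^{n_y}$, with $n_x,q,n_y\ge1$. On the plane of the $j$th sinusoid, $S_c$ is $\omega_j>0$ times the rotation by $90^\circ$, and $S_d$ is the rotation by $\varphi_j$. The constant disturbance component of [1] is discussed in Section IX.

The *plant data* are $(A_c,A_d,C)$, and the *disturbance data* are $(\omega,\varphi,P_c,P_d,Q)$. Together they form the *data*. The plant is *stable* if the pair $(A_c,A_d)$ is.

As in [1], an observer with state $\hat x$ copies the plant without $w$ and produces the residual $d=y-C\hat x$. Put $n=n_x+2q$ and $\xi=(x-\hat x,w)\in\mathbb R^n$. Whatever the inputs,
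$$
\dot\xi=A\xi,\quad \xi^+=J\xi,\quad d=\bar C\xi,\qquad
A=\begin{bmatrix}A_c&P_c\\0&S_c\end{bmatrix},\ 
J=\begin{bmatrix}A_d&P_d\\0&S_d\end{bmatrix},\ 
\bar C=\begin{bmatrix}C&Q\end{bmatrix}.\tag{2}
$$
The input $u=(u_c,u_d)$ comes from the compensator
$$\dot\eta=F_c\eta+G_cd,\qquad \eta^+=F_d\eta+G_dd,\qquad u=H\eta+Dd.\tag{3}$$

The stable pair $F$ is the *fixed filter*. The constant *gains* $(G_c,G_d,H,D)$ may depend on the system in any way. The three compensators of [1], stacked together, have the form (3). So does every linear combination of finitely many fixed stable filters of this kind.

Let $R\ne0$ select the regulated outputs; in [1], $R=I$. We use two terms.

- $F$ *rejects the disturbance* if some gains give $Ry\to0$.
- $F$ *generates* a matrix $L$ if some gains give $u-L\xi\to0$.

In both cases, one set of gains must work for every initial state and every admissible sequence of durations.

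The hybrid regulator equations of [1], written for the output $Ry$, are
$$\Pi S_c=A_c\Pi+B_c\Psi_c+P_c,\quad \Pi S_d=A_d\Pi+B_d\Psi_d+P_d,\quad R(C\Pi+Q)=0.\tag{4}$$
If they hold, then $x-\Pi w$ is the state of the plant driven by $u_c-\Psi_cw$ and $u_d-\Psi_dw$. For a stable plant, generating $L\xi=(\Psi_cw,\Psi_dw)$ therefore rejects the disturbance.

## IV. Solvability under irregular event times

This section removes the event times from the problem. Assume that the plant is stable, and put $X=\mathbb R^{n_x}\times\{0\}$. There is a smallest $(A,J)$-invariant subspace $V$ with $V+X=\mathbb R^n$ (see Appendix A). Its unmeasured part is $K=V\cap\ker\bar C$.

For a pair $E=(E_c,E_d)$, let $\mathcal H(E)$ be the space of linear maps $\Sigma$ from $V$ to the state space of $E$ such that
$$\Sigma Av=E_c\Sigma v,\qquad \Sigma Jv=E_d\Sigma v\qquad\text{for all }v\in K.\tag{5}$$

**Lemma 1 (Timing-Free Sylvester Equations).** *Let the plant and the pair $F$, of order $N$, be stable.*

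*(a) If some $\Sigma\in\mathcal H(F)$ satisfies $K\cap\ker\Sigma\subset\ker L$, then $F$ generates $L$.*

*(b) Suppose that $\mathcal T$ is $(N+n)$-rich and that the gains $(G_c,G_d,H,D)$ generate $L$. Then there are an invariant subspace $\mathcal N\subset\ker H$ and a linear map $\Sigma:V\to\mathbb R^N/\mathcal N$ such that, on $V$ and with the induced maps,*
$$\Sigma A=F_c\Sigma+G_c\bar C,\qquad \Sigma J=F_d\Sigma+G_d\bar C,\qquad H\Sigma+D\bar C=L.\tag{6}$$

*(c) Suppose that $\mathcal T$ is $(N+n_x+n)$-rich, that $R\bar C$ is nonzero on $V$, and that $F$ rejects the disturbance. Then $\mathcal H(E)\ne0$ for some composition factor $E$ of $F$ or of $(A_c,A_d)$.*

*Proof: see Appendix A.*

For example, take one sinusoid read by one sensor, with $P_c=P_d=0$. If $v$ spans $K$, then (5) gives
$$\Big(F_d-\cos\varphi\,I-\tfrac{\sin\varphi}{\omega}F_c\Big)\Sigma v=0.$$
A nonzero $\Sigma$ exists only where this matrix is singular, which is a null set of points $(\omega,\varphi)$.

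More generally, if $V=\mathbb R^n$ and $\bar C$ is onto, (5) consists of $2N(n-n_y)$ equations in $Nn$ unknowns. Raising the order $N$ does not change their ratio.

## V. The sensor threshold

This section shows that the count above is decisive for generic data, even for specially designed filters.

**Theorem 1 (Half-State Threshold).**

*(a) Let $2n_y>n$ and $N=\max(n-n_y,0)$. Let $F=(\operatorname{diag}(f_i),\operatorname{diag}(g_i))$ be any stable pair of order $N$ whose points $(f_i,g_i)$ are distinct. For almost all data with a stable plant, $F$ generates every $L$. In particular, it rejects the disturbance whenever (4) is solvable.*

*(b) Let $2n_y\le n$, and let $F$ be any stable pair, of any order $N$. Suppose that $\mathcal T$ is infinite, or just $(N+n_x+n)$-rich. For almost all data with a stable plant, there are no $B_c$, $B_d$, and $R\neq0$ for which $F$ rejects the disturbance.*

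*Proof: see Appendices B and C.*

Three consequences follow.

1. An arbitrarily short interval of durations raises the generic sensor requirement from one to $\lfloor n/2\rfloor+1$.
2. The failure in (b) is not caused by a lack of actuation or observability. Take $B_c=B_d=I$ and let $R$ select one output. For almost all data, (4) is solvable and $(A,\bar C)$ is observable. The squashing lemma then makes the pair $(A+\Gamma\bar C,J)$ stable, and Lemma 1(a) applies with $\Sigma=I$. This pair, however, depends on the data.
3. Choosing from a countable library of filters does not help in (b), because a countable union of null sets is null.

In [1] the plant is known, so the designer could tailor $F$ to it. The next statement allows this.

**Corollary 1 (Known Plant).** *Let $\mathcal T$ be infinite, and fix a stable plant with $(A_c,C)$ observable.*

*(a) If $2n_y\le\operatorname{rank}C+2q$, then every stable pair fails to reject the disturbance for almost all disturbance data.*

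*(b) If $\operatorname{rank}C=n_x$ and $2n_y>n$, then Theorem 1(a) holds for this plant and almost all disturbance data.*

*Proof: see Appendix C.*

Thus every such plant needs more sensors than there are sinusoids. When $\operatorname{rank}C=n_x$, the threshold is exact for each individual plant.

## VI. An exact test for a given system

Structured systems may lie in the exceptional sets of Theorem 1. We therefore fix the system and let the filter be generic.

For a subspace $U\subset K$, define
$$U^\sharp=U+AU+JU,\qquad \delta(U)=2\dim U-\dim U^\sharp.$$
Since $(U+U')^\sharp=U^\sharp+U'^\sharp$ and $(U\cap U')^\sharp\subset U^\sharp\cap U'^\sharp$, we have
$$\delta(U+U')+\delta(U\cap U')\ge\delta(U)+\delta(U').$$
The maximizers of $\delta$ are therefore closed under sums. Let $U_*$ be the largest one.

**Theorem 2 (Subspace Test).** *Fix any data with a stable plant, a matrix $L$, and an order $N>(\dim K)^2/4$. Let $\mathcal T$ be infinite.*

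*(a) If $LU_*=0$, almost every stable pair of order $N$ generates $L$.*

*(b) If $LU_*\ne0$, almost no stable pair of order $N$ generates $L$.*

*In particular, almost every stable pair of order $N$ generates $L=I$ if and only if*
$$\dim(U+AU+JU)>2\dim U\quad\text{for every nonzero subspace }U\subset K.\tag{7}$$

*Proof: see Appendix D.*

Observability of (2) on $V$ means that $K$ contains no nonzero invariant subspace. This is (7) with the factor 2 replaced by 1. Thus $U_*$ plays the role of the unobservable subspace for filters chosen without reference to the system.

## VII. Finitely many step durations

This section connects the constant duration of [1] with the infinite sets considered above.

**Theorem 3 (Order Required for $m$ Durations).** *Let $\mathcal T=\{T_1,\dots,T_m\}$.*

*(a) For every such $\mathcal T$ and every $n_y\ge1$, some stable pair of order $n+mn^2$ generates every $L$ for almost all data.*

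*(b) Let $2n_y\le n$. For almost every $(T_1,\dots,T_m)$, every stable pair of order $N<m/2-n-n_x$ fails to reject the disturbance for almost all data with a stable plant.*

*Proof: see Appendix E.*

At or below the threshold, and for fixed dimensions, the required order is thus $\Theta(m)$ for generic durations. Above it, order $\max(n-n_y,0)$ suffices for every $\mathcal T$.

## VIII. Case study: Walking with irregular steps

With vertical ground motion neglected, the center-of-mass error $\epsilon$ in [1] obeys
$$\ddot\epsilon=-k_p\epsilon-k_d\dot\epsilon+pw+u_c,\qquad (\epsilon,\dot\epsilon)^+=-u_d.\tag{8}$$
Here $pw$ is the effect of the ground acceleration, $A_d=0$, $P_d=0$, and $Q=0$. The objective is $\epsilon\to0$. We assume that the frequencies are distinct and that the row $p$ is nonzero on the plane of each sinusoid.

We say that $F$ *can be tuned to* $(\omega,\varphi)$ if it rejects that single sinusoid for some $p\ne0$. Phase jumps are counted modulo $2\pi$. A filter that rejects a sum of sinusoids can be tuned to each of them, as one sees by starting $w$ in one plane.

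**Theorem 4 (Tuning Range of a Walking Compensator).** *Let $\mathcal T$ be infinite, and let $F$ be a stable pair of order $N\ge1$.*

*(a) If $y=\epsilon$, then $F$ can be tuned to at most $\lfloor(N-1)/2\rfloor$ points $(\omega,\varphi)$. Conversely, any given disturbance with $q$ sinusoids is rejected by some stable pair of order $2q+1$.*

*(b) If $y=(\epsilon,\dot\epsilon)$, then $F$ can be tuned to $(\omega,\varphi)$ only if $e^{i\varphi}$ is an eigenvalue of $F_d$.*

*(c) Let $y=(\epsilon,\dot\epsilon)$, let all $\varphi_j=0$, and let $N\ge2q$. Take $F_d=I$, let $F_c$ be diagonal with distinct negative entries, and let $\mathbf 1$ be the vector of ones. For every $\omega$ and $p$, there is a $\theta$ such that the following compensator rejects the disturbance:*
$$
\begin{aligned}
\dot\eta&=F_c(\eta-\mathbf 1d_2)-\mathbf 1(k_pd_1+k_dd_2), & \eta^+&=\eta-\mathbf 1d_2,\\
u_c&=\theta^T(\eta-\mathbf 1d_2), & u_d&=0.
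\end{aligned}\tag{9}
$$

*Proof: see Appendix F.*

The count in (a) is over all choices of gains together. With position feedback, tuning reaches no more sinusoids than a non-adaptive observer of the same order.

The compensator (9) is the disturbance observer of [2] with a reset that removes the velocity jump. Only $\theta$ depends on the disturbance, and it does not depend on the durations. This is consistent with Theorem 1, since these data lie in a null set.

## IX. Discussion

### A. Scope of the negative results

The negative results concern exact asymptotic rejection by (3), for every initial state and every admissible timing. They give no lower bound on the size of the residual error, so they do not conflict with the improvements measured in [1]. They show that the constant ideal gains used in its adaptive analysis need not survive timing variations. Compensators whose state matrices depend on time or on parameter estimates are outside the class (3).

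### B. Constant disturbances

The disturbance state in [1] also has a component equal to one, which adds constant terms to the equations for $\xi$ and $d$. In Theorem 1(a), where $\Sigma$ is constructed on all of $\mathbb R^n$, tunable constant offsets in (3) absorb these terms. Such offsets do not affect the negative results, because they cancel in the difference of two solutions.

### C. Filters tailored to the plant

Corollary 1 does not decide the range $\operatorname{rank}C+2q<2n_y\le n_x+2q$. In this range, a filter chosen before the plant generically fails. We do not determine which plants admit a tailored one.

## X. Conclusion

With infinitely many admissible step durations, a fixed filter can produce the regulating input for generic stable plants and disturbances exactly when more than half of the joint state is measured. For an individual system and a generic filter of large order, the criterion is a doubled form of the observability inequality. In the walking model, position feedback confines each fixed filter to finitely many sinusoids. Velocity feedback with a reset restores tuning to all frequencies when there are no phase jumps.

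## Appendix

### A. Proof of Lemma 1

Fix $T_0\in\mathcal T$. The matrix $Je^{AT_0}$ is block triangular, with one Schur-stable block and one orthogonal block. Hence $\mathbb R^n=X\oplus\mathcal G$, where $\mathcal G$ is its spectral subspace for the eigenvalues of modulus one.

Any $(A,J)$-invariant subspace splits along this decomposition. If its sum with $X$ is $\mathbb R^n$, it contains $\mathcal G$. Thus $V$ exists and is the smallest invariant subspace containing $\mathcal G$.

**(a)** The maps $\Sigma A-F_c\Sigma$ and $\Sigma J-F_d\Sigma$ vanish on $K$, so they factor through $\bar C|_V$. Likewise, $L|_V$ factors through $(\Sigma,\bar C|_V)$. This gives gains satisfying (6) with $\mathcal N=0$.

Write a solution of (2) as $\xi'+\xi''$, with $\xi'$ a solution in $V$ and $\xi''$ a solution in $X$. Then $\xi''$ decays exponentially, and $\eta-\Sigma\xi'$ is the state of (3) driven by $\bar C\xi''$. Therefore
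$$u-L\xi=H(\eta-\Sigma\xi')+(D\bar C-L)\xi''\to0.$$

**(b)** The joint state $(\eta,\xi)$ has the flow, jump, and error matrices
$$
\mathcal A=\begin{bmatrix}F_c&G_c\bar C\\0&A\end{bmatrix},\quad
\mathcal J=\begin{bmatrix}F_d&G_d\bar C\\0&J\end{bmatrix},\quad
\mathcal E=\begin{bmatrix}H&D\bar C-L\end{bmatrix}.
$$
Put $M(T)=\mathcal Je^{\mathcal AT}$. Its block on $(\eta,x-\hat x)$ is stable, and its block on $w$ is orthogonal. Hence there is a unique matrix $Z_*$ with $w$-block $I_{2q}$ and $M(T_0)Z_*=Z_*S_de^{S_cT_0}$.

Fix $T_1,\dots,T_m\in\mathcal T$, with $m\ge0$. Consider the timing that, for $j=1,2,\dots$, takes $j$ steps of duration $T_0$ and then the steps $T_1,\dots,T_m$. Let $Z(t)$ be the matrix solution starting at $Z_*$, and let $O(t)$ be its $w$-block, which is orthogonal.

The difference $Z-Z_*O$ is bounded and has zero $w$-block. Each step of duration $T_0$ multiplies it by $M(T_0)$. Its value at the end of the $j$th run of such steps therefore tends to zero.

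Now evaluate the error at a time $t\in(0,T_0)$ into the step that follows $T_1,\dots,T_m$. The error tends to zero as $j\to\infty$, and $O$ is orthogonal, so
$$\mathcal Ee^{\mathcal At}M(T_m)\cdots M(T_1)Z_*=0.\tag{10}$$

As a function of any one $T_i$, each entry of the left side solves a constant-coefficient equation of order $N+n$, by the Cayley–Hamilton theorem. Richness, applied to one variable at a time, extends (10) to all real $T_i$. Analyticity extends it to all real $t$.

Differentiating at zero gives $\mathcal EWZ_*=0$ for every word $W$ in $\mathcal A$ and $\mathcal J$. So the smallest $(\mathcal A,\mathcal J)$-invariant subspace $\mathcal V$ containing the range of $Z_*$ lies in $\ker\mathcal E$.

The range of $Z_*$ projects onto $\mathcal G$, so $\mathcal V$ projects onto $V$. Put $\mathcal N=\{\eta:(\eta,0)\in\mathcal V\}$, which is invariant and lies in $\ker H$. Define $\Sigma\xi=\eta+\mathcal N$ for $(\eta,\xi)\in\mathcal V$. The invariance of $\mathcal V$ and the inclusion $\mathcal V\subset\ker\mathcal E$ give (6).

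**(c)** Split $H$ and $D$ according to $u=(u_c,u_d)$. The observer and compensator together form a filter of the form (3), with state $(\hat x,\eta)$ and matrices
$$
\hat F_a=\begin{bmatrix}A_a&B_aH_a\\0&F_a\end{bmatrix},\quad
\hat G_a=\begin{bmatrix}B_aD_a\\G_a\end{bmatrix}\ \ (a=c,d),\quad
\hat H=\begin{bmatrix}RC&0\end{bmatrix},\quad \hat D=0.\tag{11}
$$
Since $Ry=RC\hat x+R\bar C\xi$, rejection means that these gains generate $-R\bar C$. By (b), some quotient of $\hat F$ admits a solution $\Sigma$ of (5) with $\hat H\Sigma=-R\bar C\ne0$ on $V$.

Take a composition series $0=Y_0\subset Y_1\subset\cdots$ of this quotient, and let $Y_i$ be the first term containing the range of $\Sigma$. The induced map into $E=Y_i/Y_{i-1}$ is a nonzero element of $\mathcal H(E)$. By (11), $E$ is a composition factor of $F$ or of the plant. ∎

### B. An auxiliary lemma for Theorem 1

For a pair $E$ and any data, stable or not, define the linear map
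$$\Lambda_E(\Sigma,G_c,G_d)=(\Sigma A-E_c\Sigma-G_c\bar C,\ \ \Sigma J-E_d\Sigma-G_d\bar C),$$
where $\Sigma$ has domain $\mathbb R^n$. If $V=\mathbb R^n$ and $\Lambda_E$ is injective, then $\mathcal H(E)=0$.

Call $v_1,\dots,v_\gamma\in\mathbb R^{n_x}$ *seeds* of a plant if the only subspace $Y$ that contains them and satisfies
$$A_c(Y\cap\ker C)+A_d(Y\cap\ker C)\subset Y\tag{12}$$
is $\mathbb R^{n_x}$.

**Lemma 2 (A Disturbance That Defeats a Given Pair).** *Let a plant have $\gamma$ seeds, and put $r=\operatorname{rank}C$. If $2q\ge\gamma+2(n_y-r)$, then for every pair $E$ some disturbance data make $\Lambda_E$ injective.*

*Proof.* Put $s=n_y-r$, and let $y_1,\dots,y_s$ span a complement of the range of $C$. Let $b_j,b_j'$ be the standard basis of the plane of the $j$th sinusoid. Choose the disturbance data as follows.

- For $j\le s$, let $P_c$ and $P_d$ vanish on the $j$th plane, and set $Qb_j=0$ and $Qb_j'=y_j$. Choose $\cos\varphi_j$ outside the spectrum of $E_d$. Then take $\omega_j$ so large that $\Omega_j=E_d-\cos\varphi_jI-(\sin\varphi_j/\omega_j)E_c$ is invertible.
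- Let $W'$ be the sum of the other planes, so that $\dim W'=2(q-s)\ge\gamma$. Let $Q$ and $P_d$ vanish on $W'$, and let $P_cW'$ contain the seeds. Choose the numbers $e^{\pm i\varphi_j}$ for these planes outside the spectrum of $E_d$.

Suppose that $\Lambda_E(\Sigma,G_c,G_d)=0$. For $j\le s$, evaluation at $b_j$ gives
$$\omega_j\Sigma b_j'=E_c\Sigma b_j,\qquad \cos\varphi_j\,\Sigma b_j+\sin\varphi_j\,\Sigma b_j'=E_d\Sigma b_j.$$
Hence $\Omega_j\Sigma b_j=0$, and so $\Sigma b_j=\Sigma b_j'=0$.

On $W'$, the jump equation reads $\Sigma S_d=E_d\Sigma$. The spectra are disjoint, so $\Sigma W'=0$. The flow equation then gives $\Sigma P_cW'=0$.

Thus $X\cap\ker\Sigma$ contains the seeds. It also satisfies (12), so it equals $X$, and $\Sigma=0$. Finally, $\bar C$ is onto, so $G_c=G_d=0$. ∎

### C. Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** By Lemma 1(a), it suffices to prove the following for almost all data, stable or not.

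$(*)$ Some $\Sigma:\mathbb R^n\to\mathbb R^N$ satisfies $\Sigma A=F_c\Sigma$ and $\Sigma J=F_d\Sigma$ on $\ker\bar C$, and is injective on $\ker\bar C$.

If $N=0$, then $\bar C$ is injective for almost all data. Otherwise $N=n-n_y$ and $2N<n$, and we first construct one example.

Choose $\beta>0$ so that the numbers $h_i=g_i-\beta f_i$ are distinct. Choose distinct angles $\psi_1,\dots,\psi_N\in(0,\pi)$ with $c_j=\cos\psi_j\notin\{h_i\}$, and put $\alpha_j=\sin\psi_j/\beta$.

Select a standard basis vector $b_0\in X$ and $N$ disjoint couples $(b_j,b_j')$ of other standard basis vectors. Each couple either lies in $X$ or is the basis of one sinusoid. This is possible because $q+\lfloor(n_x-1)/2\rfloor=\lfloor(n-1)/2\rfloor\ge N$. Set
$$
\begin{aligned}
Ab_j&=\alpha_jb_j', & Jb_j&=c_jb_j+\sin\psi_j\,b_j'+b_0,\\
Ab_j'&=-\alpha_jb_j, & Jb_j'&=-\sin\psi_j\,b_j+c_jb_j'.
\end{aligned}
$$
These assignments are consistent with the form (2). Complete $A$ and $J$ arbitrarily within that form. Let $\bar C$ read all coordinates except those along $b_1,\dots,b_N$.

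The equations in $(*)$ for the $i$th row $\sigma_i$ of $\Sigma$ are equivalent to
$$\sigma_ib_j'=\frac{f_i}{\alpha_j}\,\sigma_ib_j,\qquad \sigma_ib_j=\frac{\sigma_ib_0}{h_i-c_j}\qquad(j=1,\dots,N).\tag{13}$$
Take $\sigma_ib_0=1$. On $\ker\bar C$, the map $\Sigma$ is then the Cauchy matrix $[1/(h_i-c_j)]$, which is invertible.

To pass to almost all data, put
$$Z_i=\begin{bmatrix}A-f_iI&J-g_iI\\ \bar C&0\\0&\bar C\end{bmatrix}\in\mathbb R^{(3n-2N)\times2n}.$$
The first blocks of the left null vectors of $Z_i$ are exactly the admissible rows $\sigma_i$. In the example, the $2N$ equations (13) are independent and $\bar C$ is onto. The left kernel thus has dimension $n-2N$, so $Z_i$ has full column rank.

Let $z_i$ be the left null vector belonging to the row chosen in the example. For general data, the row
$$z_i\big[\det(Z_i^TZ_i)\,I-Z_i\operatorname{adj}(Z_i^TZ_i)Z_i^T\big]$$
annihilates $Z_i$ and depends analytically on the data. In the example it is a nonzero multiple of $z_i$.

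Form $\Sigma$ from the first blocks of these rows. The determinant of $\begin{bmatrix}\Sigma^T&\bar C^T\end{bmatrix}$ is analytic and is nonzero in the example. This proves $(*)$ almost everywhere.

**A condition for $V=\mathbb R^n$.** Suppose that $A_c$ and $S_c$ have disjoint spectra, and let $\Pi_0S_c=A_c\Pi_0+P_c$. The spectral splitting of $A$ shows that $V$ contains every vector $(\Pi_0w,w)$. Applying $J$ shows that $V$ contains $(P_0w,0)$, where
$$P_0=P_d+A_d\Pi_0-\Pi_0S_d.$$
Hence $V=\mathbb R^n$ if $(A_c,P_0)$ is controllable. This holds for almost every $P_d$ when each eigenvalue of $A_c$ has geometric multiplicity at most $2q$.

**Theorem 1(b).** We construct a plant with few seeds. Put
$$r=\min(n_x,n_y),\qquad \kappa=n_x-r,\qquad \gamma=\max(1,n_x-2\kappa).$$
Let $e_1,\dots,e_{n_x}$ be the standard basis, with $e_j=0$ for $j>n_x$. Choose $C$ with kernel $\operatorname{span}(e_1,\dots,e_\kappa)$, and set
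$$A_ce_i=e_{\gamma+2i-1},\qquad A_de_i=e_{\gamma+2i}\qquad(i\le\kappa).$$
The other columns are arbitrary.

Each $e_j$ with $\gamma<j\le n_x$ is the image of some $e_i$ with $i\le\kappa$ and $i<j$. By induction, $e_1,\dots,e_\gamma$ are seeds. If $\gamma=n_x-2\kappa$, then $\gamma+2(n_y-r)=2n_y-n_x\le2q$. Otherwise $\gamma=1$ and $r=n_y$. Lemma 2 applies in both cases.

Apply it first to each composition factor $E$ of $F$. The minors of $\Lambda_E$ are analytic in the data, so $\Lambda_E$ is injective almost everywhere.

Apply it next with $E$ equal to the pair of the plant just constructed. The minors of $\Lambda_{(A_c,A_d)}$, in which the pair now varies with the data, are also analytic. So this map too is injective almost everywhere.

For almost all data with a stable plant, we also have $V=\mathbb R^n$, and $\bar C$ is onto. Moreover, $(A_c,A_d)$ is irreducible. Indeed, almost every $A_c$ has finitely many invariant subspaces, and almost every $A_d$ preserves none of the nontrivial ones.

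For such data, $R\bar C\neq0$ for every $R\neq 0$, and $\mathcal H(E)=0$ for every composition factor of $F$ and of the plant. Lemma 1(c) excludes rejection. ∎

**Corollary 1(a).** Put $r=\operatorname{rank}C$. The Brunovský observer form gives a basis of $\mathbb R^{n_x}$ made of $r$ chains $v,A_cv,\dots,A_c^{j}v$, in each of which all vectors but the last lie in $\ker C$. The first vectors of the chains are $r$ seeds.

Since $2q\ge r+2(n_y-r)$, Lemma 2 applies to each composition factor of $F$ and of the fixed plant. By analyticity, all the corresponding maps are injective for almost all disturbance data.

The hypothesis also gives $r\le n_y\le2q$. By observability, the eigenvalues of $A_c$ have geometric multiplicity at most $r$. So for almost all disturbance data, $V=\mathbb R^n$ and $Q$ is onto. Lemma 1(c) completes the proof.

**Corollary 1(b).** By Fubini's theorem, $(*)$ holds for some plant with injective $C$ and almost all disturbance data. For invertible $\Theta$, consider the substitution
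$$A\mapsto A+\begin{bmatrix}\Gamma_c\\0\end{bmatrix}\bar C,\qquad J\mapsto J+\begin{bmatrix}\Gamma_d\\0\end{bmatrix}\bar C,\qquad \bar C\mapsto\Theta\bar C.$$
It changes neither $\ker\bar C$ nor the restrictions of $A$ and $J$ to it, so it preserves $(*)$. Suitable $\Gamma_c,\Gamma_d,\Theta$ carry that plant to the given one. The substitution acts on $(P_c,P_d,Q)$ by an invertible linear map, and so preserves null sets. ∎

### D. Proof of Theorem 2

Write $\nu=\dim K$, $n_0=\dim V$, and $\delta_*=\delta(U_*)$.

**Lemma 3 (Generic Solutions of (5)).** *Let $N>\nu^2/4$. For almost every pair $F$ of order $N$, every $\Sigma\in\mathcal H(F)$ vanishes on $U_*$, and some $\Sigma\in\mathcal H(F)$ has $K\cap\ker\Sigma=U_*$.*

The proof specializes the dimension count of [9], [10] to three parallel arrows. Its divisibility step is the regularity lemma of [13], in the form proved in [14].

*Proof.* Put $h=N(n_0-2\nu+\delta_*)$. This is nonnegative because $\delta_*\ge\delta(K)\ge 2\nu-n_0$.

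*Lower bound.* Let $\mathcal H_*(F)$ consist of the elements of $\mathcal H(F)$ that vanish on $U_*^\sharp$. A map vanishing on $U_*^\sharp$ has $N(n_0-\dim U_*^\sharp)$ free entries. It satisfies (5) on $U_*$ automatically, which leaves $2N(\nu-\dim U_*)$ equations. Hence $\dim\mathcal H_*(F)\ge h$.

*Upper bound.* For $\Sigma\in\mathcal H(F)$, put $U_\Sigma=K\cap\ker\Sigma$. By (5), $\Sigma$ vanishes on $U_\Sigma^\sharp$. Consider the semialgebraic set of all $(\Sigma,F)$ with $\Sigma\in\mathcal H(F)$, $\dim U_\Sigma=a$, and $\dim U_\Sigma^\sharp=a'$. We bound its dimension in three stages.

- The subspace $U_\Sigma$ depends on at most $a(\nu-a)\le\nu^2/4$ parameters.
- Given $U_\Sigma$, the map $\Sigma$ depends on at most $N(n_0-a')$ parameters.
- Given $\Sigma$, both matrices of $F$ are prescribed on $\Sigma K$. This leaves at most $2N^2-2N(\nu-a)$ parameters.

The space of pairs has dimension $2N^2$. By the fiber-dimension theorem for semialgebraic sets [15], the fiber over almost every $F$ has dimension at most
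$$N(n_0-2\nu+2a-a')+\nu^2/4,$$
and is empty if this number is negative. For almost every $F$, we conclude that $\dim\mathcal H(F)<h+N$, and that the maps with $\delta(U_\Sigma)<\delta_*$ form a set of dimension less than $h$.

*Divisibility.* The coefficient matrix of (5) consists of $N\times N$ blocks that are linear combinations of $I$, $F_c$, and $F_d$. Treat the entries of $F_c$ and $F_d$ as indeterminates. By Amitsur's theorem [16], the algebra generated by these generic matrices lies in a division subring of the $N\times N$ matrices over the field of rational functions.

Gaussian elimination over that division ring shows that the generic rank of the coefficient matrix is a multiple of $N$. Hence $N$ divides $\dim\mathcal H(F)$ for almost every $F$.

Together, the three steps give $\dim\mathcal H(F)=h$ and $\mathcal H(F)=\mathcal H_*(F)$ for almost every $F$. Thus $U_\Sigma\supset U_*$ for all $\Sigma\in\mathcal H(F)$. Some $\Sigma$ has $\delta(U_\Sigma)=\delta_*$, and then $U_\Sigma=U_*$ because $U_*$ is the largest maximizer. ∎

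Part (a) of Theorem 2 follows from Lemmas 3 and 1(a).

For (b), let $F$ be irreducible and satisfy Lemma 3, as almost every pair does. Suppose that $F$ is stable and generates $L$. In Lemma 1(b), either $\mathcal N=0$ or $\mathcal N=\mathbb R^N$. In the first case $\Sigma\in\mathcal H(F)$, and in the second $\Sigma=0$. Either way $\Sigma U_*=0$, and (6) gives $LU_*=0$.

Finally, since $\delta(0)=0$, the condition $U_*=0$ is equivalent to (7). ∎

### E. Proof of Theorem 3

**(a)** Order the durations so that $T_1<\dots<T_m$, and let $c$ be the first row of $\bar C$. For real $\lambda$, let $a(\lambda)\in\mathbb R^{1\times mn}$ be the concatenation of the rows
$$a_i(\lambda)=\int_0^{T_i}e^{\lambda s}\,ce^{-As}\,ds,\qquad i=1,\dots,m.$$
Fix data with $(A,c)$ observable; for instance, let $A$ have simple eigenvalues and let $c$ be generic.

Suppose that all the rows $a(\lambda)$ annihilate a column $(v_1,\dots,v_m)$. Then the function $\sum_i1_{[0,T_i]}(s)\,ce^{-As}v_i$ has zero Laplace transform, so it vanishes almost everywhere. Observability on the last subinterval gives $v_m=0$. Descending through the subintervals gives $v_i=0$ for all $i$.

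Hence some $a(\lambda_1),\dots,a(\lambda_{mn})$ form a basis. Fix these $\lambda_l$. By analyticity, the rows form a basis for almost all data.

Put $\Delta=-\operatorname{diag}(1,\dots,n)$. For almost all data, Luenberger's lemma gives an invertible $\Sigma_0$ with $\Sigma_0A=\Delta\Sigma_0+\mathbf 1c$. Use the filter
$$
\dot\chi=\Delta\chi+\mathbf 1d_1,\quad \chi_j^+=\sum_l\mu_{jl},\qquad
\dot\mu_{jl}=\lambda_l\mu_{jl}+\gamma_{jl}d_1,\quad \mu_{jl}^+=0,
$$
for $j\le n$ and $l\le mn$. Its state matrices do not depend on the data, and its order is $n+mn^2$. The product of any two of its step matrices is zero, so it is stable.

Choose the gains $\gamma_{jl}$ so that, for every $i$, the row $\sum_l\gamma_{jl}a_i(\lambda_l)$ equals the $j$th row of $\Sigma_0J$. At the end of a step of duration $T_i$ that began with $\mu=0$, we have $\mu_{jl}=\gamma_{jl}a_i(\lambda_l)\xi$. Hence $\chi^+=\Sigma_0\xi^+$.

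The flow preserves the relation $\chi=\Sigma_0\xi$, so it holds from the second event onward. The output $L\Sigma_0^{-1}\chi$ then equals $L\xi$.

**(b)** By Theorem 1(b), it suffices to show that almost every $m$-tuple is $\ell$-rich when $m>2\ell$.

The solutions of constant-coefficient equations of order $\ell$ form an analytic family $f(\vartheta,t)$, where $\vartheta\in\mathbb R^{2\ell}$ lists the coefficients and initial values. If a nonzero solution vanishes at $T_i$, then $T_i$ is a simple zero of one of its derivatives $\partial_t^{j_i}f$, with $j_i\ge0$.

For each $(j_1,\dots,j_m)$, the conditions
$$\partial_t^{j_i}f(\vartheta,T_i)=0\ne\partial_t^{j_i+1}f(\vartheta,T_i),\qquad i=1,\dots,m,$$
define a submanifold of dimension $2\ell$ in $\mathbb R^{2\ell+m}$, possibly empty. Its projection to $\mathbb R^m$ is null. The tuples that are not $\ell$-rich lie in the countable union of these projections. ∎

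### F. Proof of Theorem 4

For the necessity statements, take one sinusoid, with plane $W$, and let $e_1,e_2$ be the standard basis of $X$. Since $J=\operatorname{diag}(0,S_d)$, we have $W=JV\subset V$. Applying $A$ gives first $e_2\in V$ and then $e_1\in V$. Hence $V=\mathbb R^4$.

Let $b=(1,-i)^T$ in the complexification of $W$. Then $S_cb=i\omega b$, $S_db=e^{i\varphi}b$, and $pb\ne0$.

**(a)** Here $K=\operatorname{span}(e_2)+W$. If $F$ can be tuned to $(\omega,\varphi)$, Lemma 1(c) gives a composition factor $E$ and a nonzero $\Sigma\in\mathcal H(E)$. With $v=\Sigma e_2$ and $\sigma=\Sigma b$, equation (5) reads
$$E_dv=0,\quad E_cv=\Sigma e_1-k_dv,\quad E_d\sigma=e^{i\varphi}\sigma,\quad E_c\sigma=i\omega\sigma+(pb)v.\tag{14}$$

If $\sigma=0$, then $v=0$ and $\Sigma e_1=0$, which would give $\Sigma=0$. So $\sigma\ne0$ and $E_d\ne0$. Since $A_d=0$, the factor $E$ belongs to $F$. Also $v\ne0$, since otherwise $\sigma$ would be an undamped mode of the stable pair $E$.

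By (14), $E_dE_c\sigma=i\omega e^{i\varphi}\sigma$. Thus $\sigma$ and $\bar\sigma$ are joint eigenvectors of $(E_d,E_dE_c)$, with joint eigenvalues
$$(e^{\pm i\varphi},\ \pm i\omega e^{\pm i\varphi}).$$

Suppose that $m\ge1$ distinct points $(\omega,\varphi)$ lead to the same factor $E$. Since the frequencies are positive, they give $2m$ distinct joint eigenvalues, and hence $2m$ independent vectors. The matrix $E_d$ is invertible on their span, whereas $E_dv=0$. So $E$ has order at least $2m+1$. Summing over a composition series of $F$ gives the bound.

For the converse, let the disturbance have $q$ sinusoids. Partition $A$ according to $\operatorname{span}(e_1)\oplus K$. The pair $(A_{22},A_{12})$ is observable: if its output, the velocity, vanishes identically, then so does $pw$, and hence $w=0$.

By the squashing lemma, choose $\Gamma$ so that $F_c=A_{22}+\Gamma A_{12}$ satisfies $\|e^{F_ct}\|\le1/2$ for $t\ge T_{\min}$. Take $F_d=\operatorname{diag}(0,S_d)$, which has norm one. This pair is stable and has order $2q+1$.

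The map $\Sigma=\begin{bmatrix}\Gamma&I\end{bmatrix}$ satisfies (5) and is injective on $K$. By Lemma 1(a), the pair generates $(u_c,u_d)=(-pw,0)$, which solves (4) with $\Pi=0$.

**(b)** Here $K=W$ and $R=\begin{bmatrix}1&0\end{bmatrix}$. Suppose that $F$ rejects the disturbance although $e^{i\varphi}$ is not an eigenvalue of $F_d$. Apply Lemma 1(b) to the cascade (11).

Since $A_d=0$, the number $e^{i\varphi}$ is not an eigenvalue of $\hat F_d$ or of any quotient of it. The jump equation in (6), evaluated at $b$, gives $\Sigma b=0$. The flow equation at $b$ then gives $\Sigma e_2=0$. The flow equation at $e_2$ gives $\Sigma e_1=\hat G_c\bar Ce_2$.

Now $\hat H\hat G_c=RCB_cD_c=0$, because $u_c$ acts only on the acceleration. Hence $\hat H\Sigma e_1=0$. But the last equation of (6) requires $\hat H\Sigma e_1=-1$, a contradiction.

**(c)** The residual satisfies $\dot d_2=-k_pd_1-k_dd_2+pw$ and $d^+=0$. By (9), the signal $\mu=\eta-\mathbf 1d_2$ obeys
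$$\dot\mu=F_c\mu-\mathbf 1pw,\qquad \mu^+=\mu.$$
Let $\Sigma_w$ solve $\Sigma_wS_c=F_c\Sigma_w-\mathbf 1p$. Since $w$ does not jump, $\mu-\Sigma_ww\to0$ for every timing.

Write $F_c=\operatorname{diag}(f_l)$. In an eigenbasis of $S_c$, the columns of $\Sigma_w$ are nonzero multiples of those of the Cauchy matrix $[1/(f_l\mp i\omega_j)]$. Since $N\ge2q$, the map $\Sigma_w$ is injective.

Choose $\theta$ with $\theta^T\Sigma_w=-p$. Then $u_c+pw\to0$, and (8) gives $\epsilon\to0$. ∎
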